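\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\opt}{\texttt{OPT}}
\newcommand{\Epoch}{\texttt{Epoch}}
\newcommand{\Ramp}{\texttt{Ramp}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Optimal Competitive Ratio of\\ Truthful-in-Expectation Online Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study welfare maximization on $m$ identical machines when jobs arrive online and each job's arrival time, deadline, length and value are private. A job may misreport all four, except that it cannot arrive early. Lengths are integers of size at most $\lmax$, and values are unrestricted. Among individually rational mechanisms that pay no subsidies and are truthful in expectation, we show that the optimal competitive ratio against the hindsight optimum is $\Theta(\sqrt{\lmax})$. This holds for every $m$, with no dependence on the time horizon. Universally truthful mechanisms cannot do better than $\lmax$.

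We also show that slack removes the dependence on lengths. If every job of length $l$ has a window of at least $l+\lfloor\eps l\rfloor$ slots, where $0<\eps\le1$, then a mechanism that is truthful in expectation is $O(1/\eps^2)$-competitive for arbitrary lengths and values. Earlier truthful mechanisms for jobs with slack assumed that a job cannot report a later deadline.
\end{abstract}

\section{Introduction}

A provider rents machines to jobs that arrive over time. Each job has an arrival time, a deadline, a length and a value, which only its owner knows. The provider would like a mechanism under which owners report truthfully, and whose welfare is close to that of the best schedule in hindsight.

Two lower bounds have shaped the work on this problem. \citet{CI98} showed that even without incentives the competitive ratio grows with the maximum length $\lmax$. For jobs with tight deadlines on one machine, they placed the randomized ratio between $\Omega(\sqrt{\log\lmax/\log\log\lmax})$ and $O(\log\lmax)$. \citet{LN15} showed that deterministic truthful mechanisms lose a factor equal to the time horizon, already for unit jobs on one machine.

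Most positive results therefore limit what a job can misreport. In \citet{CDF08} only the value is private. In \citet{Por04}, \citet{HKMP05} and \citet{AKL15}, a job cannot report a later deadline. This can be enforced by holding back the job's output until its reported deadline, but not when the customer consumes the resource directly, as with a rented machine or a network link. \citet{CDKN17} keep all four parameters private and weaken the benchmark instead. They obtain low regret against the best of finitely many given truthful mechanisms, an approach extended by \citet{ELNS20}. This leaves open how much of the hindsight optimum can be obtained when all four parameters are private.

\paragraph{The hindsight benchmark.}
We answer this question up to a constant factor, for individually rational mechanisms that pay no subsidies.

\emph{When values are unrestricted and jobs cannot arrive early, the optimal competitive ratio of a mechanism that is truthful in expectation in all four parameters is $\Theta(\sqrt{\lmax})$, for any number of machines.}

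The ratio does not depend on the horizon or on the widths of the jobs' windows. Our lower bound uses only jobs with tight deadlines, so on one machine it is exponentially larger than the ratio attainable without incentives. The same construction shows that beating $\lmax$ requires both truthfulness in expectation (as opposed to universal truthfulness) and the freedom to abandon jobs. Our mechanisms do not decide on a job at its arrival; \citet{LMNY13} showed that this requirement is incompatible with worst-case guarantees for general values. We have not optimized constants.

\paragraph{Challenges.}
Two misreports cause the difficulty. First, a job can report a late deadline in the hope of being served early while paying the lower price of a later slot. A job must therefore wait until its price can no longer fall, and too many jobs may be waiting for the same slots.

Second, a short job can report a long length. A competitive scheduler has to start valuable long jobs, and it abandons most of them if their successors are much more valuable. An abandoned job pays nothing, yet its first few slots are all that a short job needs. To deter this, a long job that is started must also be completed with some probability, whatever arrives later. Balancing the two probabilities gives the square root.

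\paragraph{Our techniques.}
We run a virtual market for tickets. Bids claim tickets greedily, as in \citet{HKMP05}, and they also raise the prices of the tickets near their deadlines. The second effect limits how many jobs can be waiting for a lower price. We then convert tickets into lotteries over real service. In our main mechanism a job runs speculatively for up to about $\sqrt{\lmax}$ slots, and each slot that it survives adds to its probability of being completed.

Several ingredients come from earlier work. \citet{AKL15} use a virtual run to decide which jobs to serve. \citet{LS11} obtain truthfulness in expectation by realizing a scaled fractional allocation exactly. Damping an acceptance probability to an exact target follows \citet{Ala14}. Geometrically increasing values are a standard device in lower bounds for online scheduling.

\paragraph{Slack.}
Suppose that every job of length $l$ can afford $\lfloor\eps l\rfloor$ idle slots. In this setting \citet{AKL15} give a deterministic mechanism with ratio $O(1/\eps^3)$, provided that later deadlines cannot be reported. We remove this proviso and obtain ratio $O(1/\eps^2)$ with truthfulness in expectation. Our mechanism completes every job that it starts, which no deterministic algorithm with bounded ratio can do when the slack is small \citep{AKL15,CEMSS18}. Our lower bound for this setting is $\Omega(1/\sqrt\eps)$, and we leave the gap in $\eps$ open.

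\paragraph{Outline.}
Section~\ref{sec:model} defines the model and the market. Section~\ref{sec:general} proves the $O(\sqrt{\lmax})$ bound, Section~\ref{sec:slack} treats jobs with slack, and Section~\ref{sec:lower} proves the lower bounds.

\section{Model and definitions}\label{sec:model}

\subsection{The online job scheduling problem}

We use the clairvoyant model of \citet{CDKN17}. Time consists of slots $1,2,\dots$, and intervals are intervals of integers. There are $m$ machines and finitely many jobs. Job $j$ has an arrival time $a_j$, a deadline $d_j$, an integer length $1\le l_j\le d_j-a_j+1$, and a value $v_j>0$ per unit of length. We write $w_j=v_jl_j$.

A mechanism gives each slot to at most $m$ distinct jobs and charges payments. Its allocation of slot $t$ depends only on its coins and on the reports that have arrived by time $t$. Job $j$ is \emph{completed} if it receives at least $l_j$ slots in $[a_j,d_j]$. Its utility is $w_j$ if it is completed and $0$ otherwise, minus its payment. The \emph{welfare} is the sum of $w_j$ over completed jobs, and $\opt$ is the largest welfare of any preemptive schedule. A mechanism is \emph{$\rho$-competitive} if its expected welfare under truthful reports is at least $\opt/\rho$ on every instance.

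\begin{itemize}[leftmargin=0pc]
\item[] {\bf Truthfulness:} A job may report any type whose arrival time is no earlier than its true one. A mechanism is \emph{truthful in expectation} if, for all fixed reports of the other jobs, the true type maximizes the job's expected utility over the mechanism's coins. It is \emph{universally truthful} if this holds for every outcome of the coins.
\item[] {\bf Participation:} We require throughout that payments are nonnegative and that a truthful job has nonnegative expected utility. For universally truthful mechanisms we require this for every outcome of the coins. In our mechanisms a truthful job pays only if it is completed, and never more than $w_j$.
\item[] {\bf Slack:} Job $j$ \emph{has slack $\eps$} if $d_j-a_j+1\ge l_j+\lfloor\eps l_j\rfloor$.
\end{itemize}

We use the following classical property of the earliest-deadline-first rule, EDF \citep[see][]{Hor74}. All lemmas in this section are proved in Appendix~\ref{app:market}.

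\begin{lemma}\label{lem:edf}
Suppose that unit tasks have integer release times and deadlines, and that every interval of $\Delta$ steps contains the windows of at most $\kappa\Delta$ tasks. Then EDF with $\kappa$ tasks per step meets all deadlines.
\end{lemma}

\subsection{A market for tickets}

There are tickets $1,2,\dots$. A \emph{bid} $c=(I_c,n_c,\beta_c)$ consists of a finite interval $I_c$ of tickets, an integer demand $n_c\ge1$, and a value $\beta_c>0$ per ticket. Bids are ranked by value, with ties broken by a fixed order of the jobs. Bids of the same job will have distinct values. For a finite set $S$ of bids, $S_{>c}$ denotes those that outrank $c$, and $S_{\ge\beta}$ those of value at least $\beta$.

\begin{definition}
The set $S$ \emph{congests} ticket $x$ if, for some $y\ge x$, the bids $c\in S$ with $\min I_c\le x\le\max I_c\le y$ have total demand at least $y-x+1$. The \emph{closed set} $C(S)$ consists of the tickets that $S$ congests or that a bid in $S$ claims. Claims are defined in decreasing order of rank: bid $c$ \emph{claims} the first $n_c$ tickets of $I_c\setminus C(S_{>c})$, or all of them if there are fewer.

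For any bid $c$, ticket $x$ is \emph{open to $c$ against $S$} if $x\notin C(S_{>c})$, and \emph{closed} otherwise. The \emph{price} of $x$ is $q_x(S)=\sup\{\beta>0:x\in C(S_{\ge\beta})\}$, with $\sup\emptyset=0$.
\end{definition}

\begin{lemma}\label{lem:market}
\begin{enumerate}[label=(\alph*),nosep]
\item Whether $x\in C(S)$, and which bid claims $x$, depend only on the bids with $\min I_c\le x$.
\item If $S\subseteq S'$ then $C(S)\subseteq C(S')$.
\item If $c\in S$ then $\max I_c\in C(S)$.
\item $|C(S)|$ is at most twice the number of claimed tickets.
\end{enumerate}
\end{lemma}

By part (b), adding bids can only raise prices, and
\begin{equation}\label{eq:price}
q_x(S)\le\beta_c\ \text{ if $x$ is open to $c$},\qquad q_x(S)\ge\beta_c\ \text{ if $x$ is closed to $c$}.
\end{equation}
The next lemma is the reason for congestion. It bounds the demand that can be waiting for an interval of tickets.

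\begin{lemma}\label{lem:wait}
Fix $S$ and tickets $x\le y$. Let $o_c$ be the number of tickets in $I_c\cap[x,y]$ that are open to $c$ against $S$. The sum of $\min(n_c,o_c)$ over the bids $c\in S$ with $\min I_c\le x$ and $\max I_c\le y$ is at most $y-x+1$.
\end{lemma}

Both of our mechanisms assign each job to an independent, uniformly random machine and run a separate market on each machine. Let $V$ be the sum, over all machines and all claimed tickets, of the value $\beta_c$ of the claiming bid.

\begin{lemma}\label{lem:welfare}
Let $O$ be a set of jobs, and let $(I_j,n_j,\beta_j)$ be the highest bid of $j\in O$. Suppose that for every finite set $C$ of tickets,
\begin{equation}\label{eq:cover}
\sum_{j\in O:\ |I_j\setminus C|<n_j}n_j\le\lambda m|C|.
\end{equation}
Then $\sum_{j\in O}n_j\beta_j\le(1+2\lambda)\,\E[V]$.
\end{lemma}

From now on we describe a single machine, except when we compare with $\opt$. We prove truthfulness for every fixed assignment of jobs to machines.

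\section{The general setting}\label{sec:general}

\begin{theorem}\label{thm:main}
For every $m$ and $\lmax$ there is a mechanism for jobs of length at most $\lmax$ that is truthful in expectation and $O(\sqrt{\lmax})$-competitive. The hidden constant is absolute.
\end{theorem}

We construct a mechanism $\Epoch(G)$ for each integer $G\ge1$. Theorem~\ref{thm:main} is obtained by choosing $G$ at random.

\subsection{The epoch mechanism}

Let $\gamma=1/(30G)$, and reject all reports with $l_j>G^2$. Divide time into \emph{epochs} of $G$ slots, so that slot $t$ lies in epoch $e(t)=\lceil t/G\rceil$. Ticket $e$ stands for epoch $e$. For job $j$ put
\[
b_j=d_j-l_j+1,\qquad e_j=e(b_j),\qquad I_j=[e(a_j),e_j],\qquad r_j=\min(l_j,G),\qquad \beta_j=w_j/r_j .
\]
Thus $b_j$ is the job's latest start time. The job submits the bid $(I_j,1,\beta_j)$. For $e\in I_j$, let $t_{je}=\max\{a_j,(e-1)G+1\}$ be its first slot in epoch $e$.

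Ticket $e$ is \emph{open to $j$ at time $t$} if it is open against the bids of the other jobs that have arrived by time $t$. Let $q_{je}(t)$ be its price against those bids. By Lemma~\ref{lem:market}, a closed ticket stays closed and $q_{je}(t)$ is nondecreasing in $t$. Neither the status nor the price of ticket $e$ changes after time $eG$.

\begin{definition}
The mechanism $\Epoch(G)$ draws $\omega$ uniformly from $[0,1)$ and proceeds as follows.
\begin{enumerate}
\item \emph{Shares.} Job $j$ has shares $1,\dots,r_j$. Share $i$ is \emph{earned} if some ticket $e\in I_j$ is open to $j$ at time $t_{je}+i-1$. The earned shares form an initial segment $1,\dots,k_j$. The price of share $i$ is
\[
\pi_{ji}=\min_{e\in I_j}q_{je}(t_{je}+i-1).
\]
A share that is \emph{started} runs for $l_j$ consecutive slots, unless it is cancelled.

\item \emph{Released jobs.} At the first slot of epoch $s$, consider each job $j$ that has arrived, has $e_j\ge s$, and has not been released. Release it if all tickets of $I_j\cap[s,\infty)$ are closed to it. At this point $k_j$ is known. Then start $4G$ of the waiting earned shares of released jobs, or all of them if there are fewer, in increasing order of $e_j$.

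\item \emph{Speculative jobs.} If ticket $e_j$ is open to $j$ at time $t_{je_j}$, start all $r_j$ shares at that time. If the ticket later closes, cancel the unearned shares at once, before that slot is allocated.

\item \emph{Lottery.} When a share of $j$ starts, give it a subset of $[0,1)$ of measure $\gamma/r_j$. The subset is chosen without reference to $\omega$, and is disjoint from the subsets of all running shares and of all other shares of $j$. In each slot the machine serves the job, if any, that has a running share whose subset contains $\omega$.

\item \emph{Payments.} If $\omega$ lies in the subset of earned share $i$, job $j$ pays $r_j\pi_{ji}$.
\end{enumerate}
\end{definition}

A speculative job is never released. Every other job with $k_j>0$ arrives before epoch $e_j$ and is released by that epoch. A cancelled share has run for at most $k_j$ slots, since ticket $e_j$ was open throughout its run. By \eqref{eq:price}, $\pi_{ji}\le\beta_j$ for $i\le k_j$, and $\pi_{ji}\ge\beta_j$ for $k_j<i\le r_j$. For $i\le k_j$, the minimum that defines $\pi_{ji}$ is attained at a ticket that is open at the time in question.

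\paragraph{Design choices.}
Step 2 holds a job back until no later epoch can lower its price, which removes the gain from a late deadline. Step 3 lets a job with a tight deadline start before the competition in its epoch is known. Such a job earns a share for every slot that it survives. A short job that poses as a long one therefore pays for at least as many shares as the slots it uses.

\subsection{Feasibility}

Call a job a \emph{winner} if it claims a ticket once all bids have arrived. That ticket is open to it at all times, so a winner has $k_j=r_j$. Define the \emph{home} of a winner to be the ticket that it claims. The home of any other job with $k_j>0$ is a ticket through which it earns share $k_j$.

\begin{lemma}\label{lem:home}
The jobs with home $e$ earn at most $2G$ shares in total.
\end{lemma}
\begin{proof}
At most one of them is a winner, and it earns at most $G$ shares. Let $j$ be one of the others. Every ticket of $I_j$ is closed to $j$ by the end of that ticket's epoch. Hence the $k_j$ times $t_{je},\dots,t_{je}+k_j-1$ lie in epoch $e$, and at each of them $e$ is the first ticket of $I_j$ that is open to $j$. So $j$ claims $e$ among the bids present at each of these times. At any one time only one bid claims $e$.
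\end{proof}

\begin{lemma}\label{lem:feasible}
Every earned share of $j$ starts in $[a_j,b_j]$, and the subsets required in Step 4 exist.
\end{lemma}
\begin{proof}
A speculative job starts at $t_{je_j}\in[a_j,b_j]$. For released jobs we apply Lemma~\ref{lem:edf}, with epochs as steps and $e_j$ as the deadline. Consider the jobs released in epoch $s$ or later with $e_j\le s'$, and let $\Delta=s'-s+1$. The home of each precedes its epoch of release.
\begin{itemize}
\item Those that arrive in epoch $s-1$ or later have homes in $[s-1,s'-1]$. They earn at most $2G\Delta$ shares by Lemma~\ref{lem:home}.
\item Those that arrive earlier were not released in epoch $s-1$, so each had an open ticket in $[s-1,s']$ at the first slot of that epoch. By Lemma~\ref{lem:wait} there are at most $\Delta+1$ of them. They earn at most $2G\Delta$ shares.
\end{itemize}
Hence every released share starts by the first slot of epoch $e_j$, which is at most $b_j$.

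By Lemma~\ref{lem:market}(c), at any time ticket $e$ is open to at most one of the jobs present with $e_j=e$. So at most one speculative job with $e_j=e$ arrives before epoch $e$, and the others have home $e$. It follows that at most $4G+G+2G=7G$ earned shares start in any epoch.

Now fix a slot, and consider the shares that run in it, including those that are about to start.
\begin{itemize}
\item Earned shares with $l_j<G$ started in this epoch or the previous one. Their total measure is at most $14G\gamma$.
\item Earned shares with $l_j\ge G$ started in the last $G+1$ epochs, and each has measure $\gamma/G$. Their total measure is at most $14G\gamma$.
\item Unearned shares belong to a job whose last ticket is open now but closes later. That ticket is the current epoch's, so there is at most one such job. Its shares have total measure $\gamma$.
\end{itemize}
The earlier shares of the job being started add at most $\gamma$. The sum is at most $30G\gamma=1$.
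\end{proof}

\subsection{Truthfulness}

\begin{lemma}\label{lem:truth}
$\Epoch(G)$ is truthful in expectation.
\end{lemma}
\begin{proof}
Fix a job and the other reports, and drop the index $j$. The functions $q_e(t)$ do not depend on the job's report. A truthful job with $l\le G^2$ is completed with probability $\gamma k/r$ and pays $\gamma\sum_{i\le k}\pi_i$ in expectation. Its expected utility is
\[
U=\gamma\sum_{i=1}^{r}(\beta-\pi_i)^+ .
\]

Consider a misreport, and mark its quantities with primes. The job receives slots from at most one share. So it gains nothing if $l'<l$, which also covers the case $l>G^2$. It also gains nothing unless some share starts at a time $y\le b$. Assume therefore that $l'\ge l$, so that $r'\ge r$, and that such a $y$ exists.

We claim that $\pi'_i\ge\pi_i$ for $i\le\min(k',r)$. We have $\pi'_i=q_e(t'_e+i-1)$ for a ticket $e\in I'$ that is open to the reported bid at time $t'_e+i-1$. If the job is released, then $e$ precedes the epoch of release. If it is speculative, then $e\le e(b')=e(y)$. In both cases $e(a)\le e(a')\le e\le e(y)\le e(b)$, so $e\in I$. Since $t'_e\ge t_e$ and prices are nondecreasing in time, the claim follows.

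If $k'\ge r$, the job is completed with probability at most $\gamma$ and pays at least $\gamma\sum_{i\le r}\pi_i$ in expectation. Its utility is at most $\gamma\sum_{i\le r}(\beta-\pi_i)\le U$.

If $k'<r$, a cancelled share runs for at most $k'<l$ slots and is useless. The job is then completed with probability at most $\gamma k'/r'\le\gamma k'/r$. Its utility is at most $\gamma\sum_{i\le k'}(\beta-\pi_i)\le U$.
\end{proof}

\subsection{Welfare}

Fix an instance on $m$ machines. Let $\opt(L)$ be the optimal welfare of the jobs of length at most $L$. Let $X_g=2^{-g}\opt(4^g)$, and let $W_g$ be the expected welfare of $\Epoch(2^g)$. The mechanism can lose a long job because a shorter job outbids it. The next lemma charges such losses to the optima for shorter lengths.

\begin{lemma}\label{lem:recursion}
For every $g\ge0$, \ $X_g\le150\,W_g+44\sum_{0\le f<g}2^{-f}X_f$.
\end{lemma}
\begin{proof}
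Let $G=2^g$. Call a job \emph{short} if $l_j<G$, and \emph{long} if $G\le l_j\le G^2$. Fix a schedule attaining $\opt(G^2)$, and let $O$ be the long jobs that it completes.

The first $G$ slots of $j\in O$ in this schedule lie in $[a_j,b_j+G-1]$. If $I_j\subseteq C$, they lie in the epochs $C\cup(C+1)$, which have capacity at most $2mG|C|$. Thus \eqref{eq:cover} holds with $\lambda=2$. By Lemma~\ref{lem:welfare},
\begin{equation}\label{eq:long}
\sum_{j\in O}\frac{w_j}{G}\le5\,\E\Big[\sum_{\text{long winners}}\frac{w_j}{G}\Big]+5\,\E\Big[\sum_{\text{short winners}}v_j\Big].
\end{equation}
Every winner is completed with probability $1/(30G)$, so the first term on the right is at most $150W_g$.

Say that a job has class $f\ge0$ if $4^{f-1}<l_j\le4^f$. Such a job has $v_j\le4^{1-f}w_j$. Short jobs have class $f<g$, because $2^g-1\le4^{g-1}$ for $g\ge1$. Hence any set of short jobs that can be completed together satisfies
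\begin{equation}\label{eq:short}
\sum_j v_j\le\sum_{f<g}4^{1-f}\opt(4^f)=4\sum_{f<g}2^{-f}X_f .
\end{equation}
A short winner with home $e$ can be started on its machine at $t_{je}$, and then ends in epoch $e$ or $e+1$. So the short winners with even homes can be completed together, and so can those with odd homes. By \eqref{eq:short}, the second term in \eqref{eq:long} is at most $40\sum_{f<g}2^{-f}X_f$.

Finally, $w_j/G\le v_j$ for a short job. By \eqref{eq:short}, the short jobs of the optimal schedule contribute at most $4\sum_{f<g}2^{-f}X_f$ to $X_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y_g=\sum_{f<g}2^{-f}X_f$, so that $Y_0=0$. Lemma~\ref{lem:recursion} gives
\[
Y_{g+1}\le(1+44\cdot2^{-g})\,Y_g+150\cdot2^{-g}W_g .
\]
The product $\prod_{f\ge0}(1+44\cdot2^{-f})$ is finite, so $Y_g=O(\sum_{f<g}2^{-f}W_f)$. Applying the lemma once more,
\[
X_g=O\Big(W_g+\sum_{f<g}2^{-f}W_f\Big).
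\]
Let $g=\lceil\log_4\lmax\rceil$. Run $\Epoch(2^g)$ with probability $1/2$, run $\Epoch(2^f)$ with probability $2^{-f-2}$ for each $0\le f<g$, and otherwise serve nobody. This mixture is truthful in expectation by Lemma~\ref{lem:truth}. Its expected welfare is $\Omega(X_g)$, and $X_g=2^{-g}\opt\ge\opt/(2\sqrt{\lmax})$.
\end{proof}

\section{Jobs with slack}\label{sec:slack}

\begin{theorem}\label{thm:slack}
For every $m$ and $\eps\in(0,1]$ there is a mechanism, for jobs of arbitrary lengths, that is truthful in expectation and completes every job that it starts. Its expected welfare is $\Omega(\eps^2)$ times the optimal welfare of the jobs that have slack $\eps$.
\end{theorem}

\subsection{The ramp mechanism}

Let $K=\lceil8/\eps\rceil$, $\gamma=1/(256K^2)$ and $h(i)=\lfloor i/K\rfloor$. Tickets now correspond to slots. In this section we put
\[
h_j=h(l_j),\qquad n_j=2h_j+1,\qquad \beta_j=w_j/n_j,\qquad b_j=d_j-l_j+1-3h_j .
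\]
For $\xi$ uniform on $\{0,\dots,h_j\}$, define
\[
\phi_j(x)=\Pr[\,x+\xi+l_j-1+2h_j\le d_j\,].
\]
Thus $\phi_j(x)=1$ for $x\le b_j$, $\phi_j(b_j+i)=1-i/(h_j+1)$ for $1\le i\le h_j$, and $\phi_j(x)=0$ afterwards.

Job $j$ submits a \emph{main bid} $(I_j,n_j,\beta_j)$ with $I_j=[a_j,b_j]$, provided that this interval is nonempty. It also submits a \emph{ramp bid} $(\{x\},1,\beta_j\phi_j(x))$ for each $x\ge a_j$ with $b_j<x\le b_j+h_j$.

Ticket $x$ is \emph{available to $j$ at time $s$} if $j$ has a bid for $x$, and $x$ is open to that bid against the bids of the other jobs that have arrived by time $s$. Availability can only be lost over time, and it is final at time $x$. When no time is named we mean the final status. Let $q_{jx}$ be the final price of $x$ against the other jobs' bids.

\begin{definition}
The mechanism $\Ramp$ is as follows.
\begin{enumerate}
\item \emph{Purchases.} Order the tickets available to $j$ by decreasing surplus $\beta_j\phi_j(x)-q_{jx}$, with ties going to earlier tickets. The job buys the first $n_j$, or all of them if there are fewer.

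\item \emph{Release.} Let $u_j(s)$ be the number of tickets after $s$ that are available to $j$ at time $s$. At time $s$, release the first $(n_j-u_j(s))^+$ tickets in this order among the available tickets $x\le s$, unless they were released before. These tickets are certain to be bought.

\item \emph{Draws.} In each slot, process up to four released tickets by EDF, with deadlines $b_j+h_j$. Processing ticket $x$ of job $j$ at time $y$ creates a \emph{draw}. Put $z=\max\{x,\min\{y,b_j\}\}$, and choose $\xi$ independently and uniformly from $\{0,\dots,h_j\}$. The draw has \emph{length} $l_j$, \emph{start} $y$, \emph{end} $F=z+\xi+l_j-1+2h_j$, \emph{span} $[y,F]$ and \emph{scale} $k=\lceil\log_2l_j\rceil$. Its $i$-th unit of work becomes ready at time
\[
t_i=\max\{y,\ z+\xi+i-1+2h(i)\}.
\]

\item \emph{Colors.} Scale $k$ has $N_k=64K2^k$ colors. A draw takes the first color of its scale that is used neither by the previous $N_k/2$ draws of that scale nor by an earlier draw of the same job. One color of each scale is chosen in advance, uniformly and independently. Draws with a chosen color are \emph{active}.

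\item \emph{Conflicts.} Two draws of different scales \emph{conflict} if their spans meet and $F'<y+18Kl$. Here $y$ and $l$ belong to the shorter draw, and $F'$ is the end of the longer one. For a new draw, let $p$ be the probability, given the reports and its own $\xi$, that it conflicts with no earlier active draw. If it is active, has no such conflict, and has $F\le d_j$, then \emph{execute} it with probability $\gamma N_k/(n_jp)$. In that case charge $n_jq_{jx}/\phi_j(x)$.

\item \emph{Service.} In each slot, among the executed draws with a unit that is ready and unserved, serve the next unit of one with the smallest scale.
\end{enumerate}
\end{definition}

A color is always free in Step 4, since $n_j\le l_j<N_k/2$. At most one draw of each job is active. By \eqref{eq:price}, the charge is at most $w_j$.

\paragraph{Design choices.}
The times $t_i$ prevent a short job from being completed sooner by posing as a long one. They also leave a draw little freedom near its end, where shorter jobs could make it late. The random delay $\xi$ makes it unlikely that an end falls near any given short job. The ramp bids account for the chance that this delay carries a job past its own deadline.

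\subsection{Feasibility}

\begin{lemma}\label{lem:draws}
Each ticket $x$ bought by $j$ is processed at a time $y\in[x,b_j+h_j]$.
\end{lemma}
\begin{proof}
All tickets bought by $j$ are released by time $b_j+h_j$, when $u_j=0$. Suppose that $j$ has arrived by time $s$ and that $o$ tickets $x\le s$ are available to it. It buys at most $\min(n_j,o+u_j(s))$ tickets, and at least $\min(o,(n_j-u_j(s))^+)$ have been released. So at most $\min(n_j,u_j(s))$ are released after time $s$.

We count the tickets released at time $s$ or later by jobs with $b_j+h_j\le s'$. Let $\Delta=s'-s+1$. By Lemma~\ref{lem:market}(c), at any time a ticket is available through a ramp bid to at most one of the jobs present. A main bid is its job's highest bid, so for a main bid availability is the same as openness against all bids present.

For jobs that arrive before $s$, use the bound $\min(n_j,u_j(s-1))$. Their main bids contribute at most $\Delta$ by Lemma~\ref{lem:wait}, and their ramp bids contribute at most $\Delta$. A job that arrives at time $s$ or later buys no more tickets in $I_j$ than its main bid claims, and these claims lie in $[s,s']$. So these jobs also contribute at most $\Delta$ through main bids and $\Delta$ through ramp bids. Lemma~\ref{lem:edf} applies with $\kappa=4$.
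\end{proof}

It follows that $x\le z\le y\le z+h_j$ and $\phi_j(z)=\phi_j(x)$. For a draw of length $l$ we obtain $t_l=F$ and
\begin{equation}\label{eq:span}
l-1\le F-y\le2l-2,\qquad F-t_i\ge(l-i)+\lfloor(l-i)/K\rfloor .
\end{equation}
Since there are at most four draws per slot, at most $8\cdot2^k$ draws of scale $k$ start in any $2^{k+1}$ consecutive slots. As $8\cdot2^k\le N_k/2$, active draws of the same scale have disjoint spans.

\begin{lemma}\label{lem:conflict}
In Step 5, $p\ge1/2$. Given its $\xi$, a draw with $F\le d_j$ is executed with probability exactly $\gamma/n_j$.
\end{lemma}
\begin{proof}
Consider a new draw with length $l$, scale $k$, start $y$ and end $F$. An earlier draw can conflict with it only if the earlier span contains $y$. For each scale $k'\ne k$, at most $8\cdot2^{k'}$ earlier draws start late enough for this. The expected number of them that are active is at most $1/(8K)$.

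If $k'<k$, a conflict requires $y'+l-1\le F<y'+18Kl'$, and hence $l\le18Kl'$. This leaves at most $\log_2(36K)$ scales.

If $k'>k$, a conflict requires $y\le F'<y+18Kl$. Over the earlier draw's delay, this has probability at most $18Kl/(h(l')+1)\le36K^22^{k-k'}$. The sum of $\min(1,36K^22^{k-k'})$ over $k'>k$ is at most $\log_2(36K^2)+2$.

Since $K\ge8$, we conclude that $1-p\le(13+3\log_2K)/(8K)<1/2$. Moreover $l<Kn_j$, so $N_k<128K^2n_j$ and $\gamma N_k/(n_jp)\le1$. Conflicts involve only other scales, so they are independent of the color chosen for scale $k$. The probability of execution is therefore $N_k^{-1}\cdot p\cdot\gamma N_k/(n_jp)=\gamma/n_j$.
\end{proof}

\begin{lemma}\label{lem:ontime}
Every executed draw is finished by its end.
\end{lemma}
\begin{proof}
Suppose not, and take a late draw $D$ with the smallest end $F$. Up to time $F$, every executed draw is served only within its span. Let $[t,F]$ be the longest interval in each slot of which $D$ has a unit that is ready and unserved. Put $\Delta=F-t$. All units of $D$ that became ready before $t$ were served before $t$.

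Suppose that $u+1$ units of $D$ become ready in $[t,F]$. By \eqref{eq:span}, $\Delta-u\ge\lfloor u/K\rfloor$. Considering the cases $u\le\Delta/2$ and $u>\Delta/2$ gives $\Delta-u\ge\lfloor\Delta/(2K)\rfloor$. Since $D$ is served in at most $u$ slots of $[t,F]$, more than $\Delta/(2K)$ of these slots go to executed draws of smaller scale.

Consider one such draw, with start $y'$ and length $l'$. Its span meets $[t,F]$, so $y'\ge t-2l'+2$. It does not conflict with $D$, so $F\ge y'+18Kl'$. Hence $l'\le\Delta/(16K)$. All these draws therefore start within an interval of at most $2\Delta$ slots, which contains at most $8\Delta$ draws.

Let $Q_k$ of those $8\Delta$ draws have scale $k$. By Step 4, at most $1+2Q_k/N_k$ of them are active. The total length of the draws that displace $D$ is thus at most
\[
\sum_{k:\ 2^k<\Delta/(8K)}2^k\Big(1+\frac{2Q_k}{N_k}\Big)\le\frac{\Delta}{4K}+\frac{16\Delta}{64K}=\frac{\Delta}{2K},
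\]
a contradiction.
\end{proof}

\subsection{Truthfulness and welfare}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
By Lemmas~\ref{lem:conflict} and~\ref{lem:ontime}, each ticket $x$ bought by a truthful job $j$ completes it with probability $\gamma\phi_j(x)/n_j$. These events are disjoint, and the ticket costs $\gamma q_{jx}$ in expectation. Every job that is started is completed.

\emph{Truthfulness.} Drop the index $j$, and let $\sigma(x)=(\beta\phi(x)-q_x)^+$. By \eqref{eq:price}, the truthful utility is $\gamma$ times the sum of the $n$ largest values of $\sigma(x)$ over $x\ge a$.

Consider a misreport, marked with primes. It is useless unless $l'\ge l$, in which case $h'\ge h$ and $n'\ge n$. It buys a set $X'$ of at most $n'$ tickets $x\ge a$, and each costs $\gamma q_x$ in expectation. The draw for ticket $x$ serves its $l$-th unit no earlier than $x+\xi'+l-1+2h$, where $\xi'$ is uniform on $\{0,\dots,h'\}$. This time is at most $d$ with probability at most $\phi(x)$. Given $\xi'$, the draw is executed with probability at most $\gamma/n'$. The utility is therefore at most
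\[
\gamma\sum_{x\in X'}\Big(\frac{w\,\phi(x)}{n'}-q_x\Big)\le\gamma\,\frac{n}{n'}\sum_{x\in X'}\sigma(x),
\]
which is at most the truthful utility.

\emph{Welfare.} By Lemma~\ref{lem:market}(b), every ticket claimed by a bid of $j$ is available to $j$. If $j$ buys all of its available tickets, its expected welfare is at least $\gamma$ times its contribution to $V$. Otherwise it buys $n_j$ tickets, of which at least $h_j+1$ lie in $I_j$, while its bids claim at most $3h_j+1$ tickets. So the expected welfare is at least $\gamma\,\E[V]/3$.

Fix an optimal schedule of the jobs with slack $\eps$, and let $O$ be the jobs that it completes. For $j\in O$ we have $\lfloor\eps l_j\rfloor\ge8h_j$, so $|I_j|\ge5h_j+1$. Fix $C$, and let $Z$ be the union of the intervals $I_j$, $j\in O$, with $|I_j\setminus C|<n_j$. More than half of each such interval lies in $C$. A minimal subfamily that covers $Z$ covers each point at most twice, so $|Z|\le4|C|$.

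The first $n_j$ slots of such a job in the optimal schedule lie in $[a_j,b_j+5h_j]$. Extend each maximal interval of $Z$ to the right by its own length. The resulting set contains all of these slots and has size at most $8|C|$. Thus \eqref{eq:cover} holds with $\lambda=8$, and Lemma~\ref{lem:welfare} gives $\sum_{j\in O}w_j\le17\,\E[V]$. The competitive ratio is at most $51/\gamma=O(1/\eps^2)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that Theorem~\ref{thm:main} is tight. The instances use only tight deadlines and the two lengths $1$ and $\lmax$. Their values span a range that is exponential in $\lmax$. The mechanism need not be anonymous, and it may determine payments after all jobs have left.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $\lmax\ge2$, and consider a $\rho$-competitive mechanism that satisfies the participation requirements.
\begin{enumerate}[label=(\alph*),nosep]
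\item If it is truthful in expectation, then $\rho\ge\sqrt{\lmax}/2$.
\item If it is universally truthful, or if it completes every job that it starts, then $\rho\ge\lmax$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $L=\lmax$, and fix $R\ge1$, $B>1$ and an integer $N>m$. At each time $t\in[1,L]$ a group of $N$ jobs arrives. An independent, uniformly random subset $H_t$ of $m$ of them is \emph{long}, with length $L$, deadline $t+L-1$ and total value $B^t$. The others are \emph{short}, with length $1$, deadline $t$ and value $B^t/R$. Let $J_t$ be the instance formed by the first $t$ groups.

Let $\alpha_t$ be the expected fraction of $H_t$ that receives slot $t$. It is the same on $J_t$ and on $J_L$, because the mechanism is online. Let $\kappa_t$ be the expected fraction of $H_t$ that is completed on $J_L$. Every long job needs slot $L$, so $\sum_t\kappa_t\le1$. Fix $t$ with $\kappa_t\le1/L$.

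On $J_t$ the optimum is at least $mB^t$. Every job needs its arrival slot, so at most $m$ jobs of each group are completed. Bounding the welfare of the earlier groups by a geometric sum, we get
\begin{equation}\label{eq:lb}
\frac1\rho\le\alpha_t+\frac1R+\frac1{B-1}.
\end{equation}

Choose $j$ uniformly from $H_t$, and let $J'$ be $J_L$ with $j$ changed into a short job of its group. Given $J'$, the job $j$ is uniform among the $N-m+1$ short jobs of that group. So on $J'$ it receives slot $t$ with probability at most $\eta=m/(N-m+1)$. Since payments are nonnegative, its truthful expected utility is at most $\eta B^t/R$.

If $j$ instead reports the long type, the mechanism sees $J_L$. Then $j$ receives slot $t$, which is all that it needs, with probability $\alpha_t$. Its expected payment is at most $\kappa_tB^t$, since a truthful long job has nonnegative expected utility. Truthfulness in expectation gives
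\[
\alpha_tB^t/R-\kappa_tB^t\le\eta B^t/R,\qquad\text{so}\qquad\alpha_t\le\eta+R/L .
\]
Substitute this into \eqref{eq:lb}, take $R=\sqrt L$, and let $B,N\to\infty$. This proves (a).

For (b), suppose that the mechanism is universally truthful, and fix its coins. If $j$ receives slot $t$ on $J_L$ but is not completed, then it pays nothing. The misreport then gives the short type positive utility, so $j$ must receive slot $t$ on $J'$ as well. Averaging gives $\alpha_t\le\kappa_t+\eta$. If the mechanism completes every job that it starts, then $\alpha_t\le\kappa_t$ directly. In both cases, letting $R,B,N\to\infty$ in \eqref{eq:lb} gives $\rho\ge L$.
\end{proof}

For $\eps<1/2$, take $L=\lceil1/\eps\rceil-1$. Then $\lfloor\eps L\rfloor=0$, so every job in these instances has slack $\eps$. Thus the ratio in Theorem~\ref{thm:slack} must be $\Omega(1/\sqrt\eps)$, and it must be $\Omega(1/\eps)$ for mechanisms that complete every job they start.

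\appendix
\section{Deferred proofs for the ticket market}\label{app:market}

\begin{proof}[Proof of Lemma~\ref{lem:edf}]
Suppose that a task misses its deadline $s'$. Let $[s,s']$ be the longest interval in every step of which EDF processes $\kappa$ tasks with deadlines at most $s'$. These tasks and the missed one were all released at time $s$ or later, since otherwise the interval could be extended. This gives $\kappa(s'-s+1)+1$ windows inside $[s,s']$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:market}]
(a) A bid with $\min I_c>x$ neither claims nor helps to congest a ticket up to $x$. The claims of any bid among these tickets depend only on which of them are closed to it. The statement follows by induction on rank.

(b) Congestion is clearly monotone. For claims, use induction along $S'$ in decreasing order of rank, and suppose that $C(S_{>c})\subseteq C(S'_{>c})$ for some $c\in S$. Each of the first $n_c$ tickets of $I_c\setminus C(S_{>c})$ either lies in $C(S'_{>c})$ or is among the first $n_c$ tickets of $I_c\setminus C(S'_{>c})$. In both cases it is closed in $S'$ once $c$ has been processed.

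(c) Take $x=y=\max I_c$ in the definition of congestion.

(d) Call a bid \emph{full} if it claims $n_c$ tickets. Let $x\in C(S)$ be unclaimed, and consider the shortest initial segment of the ranking that congests $x$. If $c$ is in this segment and $x\in I_c$, then $x$ is open to $c$ but not claimed by it, so $c$ is full. Hence the full bids congest $x$.

Take the smallest such ticket $x_1$, and a $y_1$ witnessing that the full bids congest it. Then take the smallest such ticket $x_2>y_1$, and continue. The intervals $[x_i,y_i]$ are disjoint and cover all unclaimed tickets of $C(S)$. The length of each is at most the total demand of the full bids whose last ticket lies in it. So their total length is at most the number of claimed tickets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
Process the bids in the sum in decreasing order of rank. Let each bid $c$ mark the last $n_c$ unmarked tickets of $I_c\cap[x,y]$, or all of them if there are fewer. We claim that at every stage, each marked ticket $z$ is congested by the bids processed so far.

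Let $z'$ be maximal such that all of $[z,z']$ is marked. A bid that marked a ticket of $[z,z']$ has $\max I_c\le z'$, since otherwise it would have marked $z'+1$ first. It also has $\min I_c\le x\le z\le\max I_c$. These bids have total demand at least $z'-z+1$, which proves the claim.

Thus the tickets that are open to $c$ are unmarked when its turn comes, and it marks at least $\min(n_c,o_c)$ tickets. There are only $y-x+1$ tickets to mark.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:welfare}]
Fix $\beta>0$. Let $C_i$ be the closed set of the bids of value at least $\beta$ on machine $i$. Let $N(\beta)$ be the number of tickets that such bids claim on all machines together. By Lemma~\ref{lem:market}(d), $\sum_i|C_i|\le2N(\beta)$.

Let $j\in O$ have $\beta_j\ge\beta$. Let $C_i^j$ be the closed set of the other jobs' bids on machine $i$ that outrank the highest bid of $j$. These sets are independent of the machine assigned to $j$, and $C_i^j\subseteq C_i$ by Lemma~\ref{lem:market}(b). So the expected number of tickets claimed by this bid is at least
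\[
\frac1m\sum_{i=1}^m n_j\Pr\big[|I_j\setminus C_i^j|\ge n_j\big]\ \ge\ n_j-\frac1m\sum_{i=1}^m n_j\Pr\big[|I_j\setminus C_i|<n_j\big].
\]
Summing over these jobs and applying \eqref{eq:cover} to each $C_i$,
\[
\E[N(\beta)]\ \ge\sum_{j\in O:\,\beta_j\ge\beta}n_j-\lambda\sum_i\E|C_i|\ \ge\sum_{j\in O:\,\beta_j\ge\beta}n_j-2\lambda\,\E[N(\beta)].
\]
Integrating over $\beta$ completes the proof, since $V=\int_0^\infty N(\beta)\,d\beta$.
\end{proof}

\end{document}
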